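\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\j{\mathbf j}
\def\M{\mathcal M}
\DeclareMathOperator{\sech}{sech}

\title{``Making book'' on exact confidence nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A confidence net cuts the parameter line into intervals with known coverage probabilities. For the nets that Francis, Stehl\'ik and Wynn attach to finite reflection groups, we ask whether these probabilities are coherent betting odds once the data have been seen. They are for types $A_n$, $I_2(m)$, $B_3$ and $D_4$. For every other type there is a Dutch book: one betting rule whose expected profit is bounded away from zero over all parameter values and all invariant error distributions. In particular, with four or more observations, the Wilcoxon probabilities of the intervals between Walsh averages are not posterior probabilities under any prior, even a finitely additive one. In types $B_n$ and $D_n$ the best guaranteed expected return on a unit stake is $\sqrt n$, up to a logarithmic factor.
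\end{abstract}

\maketitle

\section{Introduction}

It is an old observation, formalised by Buehler~\cite{Bu}, that an exact confidence statement need not be a fair bet once the data are known. This happens even for Student's interval~\cite{BF}, although there the gambler's expected profit is arbitrarily small for some parameter values. Heath and Sudderth~\cite{HS} call an inference \emph{coherent} if no system of bounded bets has expected profit bounded away from zero over the whole model, and they identify coherent inferences with the posteriors of finitely additive priors. The standard failures, such as those of Stone~\cite{St} and of Eaton and Freedman~\cite{EF}, concern improper priors in parametric models. See~\cite{MN} for a more recent use of betting criteria.

A nonparametric example is Hill's rule~\cite{Hi}, which gives a future observation equal probability of falling in each interval between the past ones. Lane and Sudderth~\cite{LS1,LS2} showed that it is coherent. A gambler will prefer long intervals to short ones, but cannot turn this into a uniform advantage.

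Francis, Stehl\'ik and Wynn~\cite{FSW} construct a \emph{confidence net} for each irreducible finite reflection group other than $F_4$, and compute its coverage probabilities from the degrees of the group. Their net of type $A_n$ is Hill's rule in other coordinates. Their net of type $B_n$ consists of the intervals between the Walsh averages, with the probabilities of the Wilcoxon signed rank statistic. They suggest reading a net as an additive belief function. Additivity excludes a sure loss for fixed data (compare~\cite{Bi}), but it does not imply coherence. We therefore ask which nets are coherent, and how much can be won from the others. We know of no earlier answer outside type $A_n$.

We set up the bets in Section~\ref{sec:bets} and treat the coherent cases directly in Section~\ref{sec:shapes}. The main results are stated in Section~\ref{sec:main}. Writing $\rho(W)$ for the expected return that a gambler can guarantee on a unit stake, we show (Theorems~\ref{thm:class} and~\ref{thm:rate}) that $\rho(W)=1$ only in types $A_n$, $I_2(m)$, $B_3$ and $D_4$, and that
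$$\sqrt n\ \lesssim\ \rho(B_n),\ \rho(D_n)\ \lesssim\ \sqrt n\,(\log n)^{3/2}.$$
For example, the relative coverages $1,1,1,2,1,1,1$ for three observations are coherent odds, while the relative coverages $1,1,1,2,2,2,2,2,1,1,1$ for four are not.

The classification is proved in Section~\ref{sec:proof}, using properties of minimal coset representatives developed in Section~\ref{sec:cosets}. The growth rate is found in Section~\ref{sec:asym}, where the winning bet is built from the generating function of the net. That section borrows exponential tilting and limit shapes from the theory of random partitions~\cite{Fr,Ve}. Section~\ref{sec:weak} shows that the return is still unbounded if the cones are only assumed to be equiprobable.

\section{Bets on confidence nets}\label{sec:bets}

Let $W$ be an irreducible finite reflection group of rank $n\ge2$, not of type $F_4$. It acts on $\R^n$ so that the stabiliser of $\j=(1,\dots,1)^T$ is the group $S_n$ of coordinate permutations. We observe
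$$Y=\theta\j+Z,$$
where $\theta\in\R$ is unknown and the law $P$ of $Z$ has an unknown $W$-invariant density.

Call a root $\alpha$ \emph{live} if $\alpha\cdot\j>0$, and let $N-1$ be the number of live roots. The endpoints $\alpha\cdot y/\alpha\cdot\j$, for live $\alpha$, cut the line into intervals $U_0(y),\dots,U_{N-1}(y)$. The interval covering $\theta$ has index
$$K=K(Z)=\#\{\alpha\text{ live}:\alpha\cdot Z<0\}.$$
By the main theorem of~\cite{FSW}, $P(K=k)=p_k=n_k/G(1)$, where
$$G(q)=\sum_k n_kq^k=\prod_{i=1}^n\frac{1-q^{d_i}}{1-q^i}$$
and the $d_i$ are the degrees of $W$.

A \emph{bet} is a Borel map $f=(f_0,\dots,f_{N-1})$ from $\R^n$ to the probability vectors. On seeing $y$, the gambler places $f_k(y)$ on $U_k(y)$, and receives $f_k(y)/p_k$ if that interval covers $\theta$. The expected \emph{return} is
\begin{equation}\label{eq:return}
R(f;\theta,P)=\E\,\frac{f_K(Y)}{p_K}=\sum_k\E\,[f_k(Y)\mid K=k].
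\end{equation}

\begin{defn}
The \emph{value} of the net is $\rho(W)=\sup_f\inf_{\theta,P}R(f;\theta,P)$. The net is \emph{coherent} if $\rho(W)=1$.
\end{defn}

Constant bets return $1$, so $1\le\rho(W)\le N$. Any system of bounded payoffs $\phi_k(y)$ with $\sum_kp_k\phi_k(y)=0$ gives a bet $f_k=p_k(1+\epsilon\phi_k)$ for small $\epsilon$. The definition is therefore that of~\cite{HS}, applied to the events $\theta\in U_k$. If a prior on $(\theta,P)$, countably or finitely additive, had the $p_k$ as posterior probabilities of these events, then the prior mean of~\eqref{eq:return} would be $1$ for every bet. So no such prior exists when $\rho(W)>1$.

\section{Reflection groups and shapes}\label{sec:shapes}

We follow~\cite{Hu} for root systems, and give every root squared length $2$. The simple roots are $\alpha_i=e_{i+1}-e_i$ for $1\le i\le n-1$, and one live root $\alpha_0$. Their reflections are $s_0,\dots,s_{n-1}$. In the Coxeter diagram, node $0$ is joined to a single node $t$, with $\alpha_0\cdot\alpha_t=-c$. Writing $\tau=(1+\sqrt5)/2$, we have
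$$\begin{array}{c|cccccc}
 &A_n&B_n&H_3,H_4&I_2(m)&D_n&E_6,E_7,E_8\\\hline
t&1&1&1&1&2&3\\
c&1&\sqrt2&\tau&2\cos(\pi/m)&1&1
\end{array}$$
Using $n-t$ in place of $t$ amounts to reflecting in $\j^\perp$, which reverses the parameter line and leaves $\rho(W)$ unchanged.

The \emph{shape} of a nonconstant vector $y$ is its vector of relative gaps,
$$g_i=\frac{y_{(i+1)}-y_{(i)}}{y_{(n)}-y_{(1)}},\qquad 1\le i\le n-1.$$
It lies in the closed simplex $\Sigma\subset\R^{n-1}$. A bet is \emph{invariant} if it is a function of the shape. The next lemma is the Hunt--Stein argument~\cite[Chapter 8]{LR}.

\begin{lem}\label{lem:inv}
The supremum defining $\rho(W)$ may be restricted to invariant bets.
\end{lem}

\begin{proof}
Fix $r<\rho(W)$. Since each $P$ has a density, the bets whose return is always at least $r$ form a nonempty, convex, weak$^*$ compact subset of $L^\infty(\R^n)^N$. The maps $y\mapsto a\pi y+b\j$, with $a>0$ and $\pi\in S_n$, preserve the model and the index, so they act on this set. By the Markov--Kakutani theorem the translations have a nonempty fixed set. The dilations preserve that set, so they have a fixed point in it. Average this point over $S_n$. By Fubini's theorem the result agrees almost everywhere with a function of the shape.
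\end{proof}

In rank $2$ there is only one shape, so the dihedral nets are coherent. Three further cases can be settled by hand.

\subsection{Types $A_n$ and $D_4$}

Type $A_n$ is essentially the result of Lane and Sudderth. We give a proof that also covers $D_4$, using Ramsey's theorem to reduce to order information as in~\cite{MSM}.

In type $A_n$ put $d=n+1$. After a linear change of coordinates, the error is an exchangeable $d$-vector modulo constant vectors, and $\theta$ shifts its last coordinate. In type $D_4$ put $d=4$. Triality carries $\j$ to a multiple of $e_4$, so again we may suppose that $\theta$ shifts the last coordinate. The live roots become $e_d-e_i$ in the first case and $e_d\pm e_i$ in the second. In both, an invariant bet $f$ depends only on the first $d-1$ coordinates.

For a finite set $S$ of positive integers, form a random vector $Z_S$ as follows. Add independent uniform $(0,1)$ variables to the elements of $S$, list the results in random order, and in type $D_4$ give them independent random signs. Colour each $(d-1)$-set $S$ by the vector $\E f(Z_S)$, rounded down to multiples of $\epsilon$. By Ramsey's theorem there is a $d$-set $T$ whose $(d-1)$-subsets all have the same colour.

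Take $Z=Z_T$. The index $K$ determines the rank of $|Z_d|$. Given $K=k$, the first $d-1$ coordinates are thus distributed as $Z_S$ for some $S\subset T$. By~\eqref{eq:return} the return is at most $1+N\epsilon$, so these nets are coherent.

\subsection{Type $B_3$}

Let $Z$ be a random signed permutation of $0<r_1<r_2<r_3$, and put $(v_0,v_1,v_2)=(2r_1,r_2-r_1,r_3-r_2)$. Let $\log T$ be uniform on $[M,2M]$. With equal probability take $(v_0,v_1,v_2)$ to be
$$\text{(I)}\ \ (1,1,e^T)\qquad\text{or}\qquad\text{(II)}\ \ (e^{2T},e^T,1),$$
and multiply the entries by independent uniform $[1,2]$ factors, so that $Z$ has a density. The shape is determined by $L=\log(g_2/g_1)$, which the last two columns give up to $O(1)$:
$$\begin{array}{c|c|l|r|r}
\text{negative ranks}&K&\text{gaps}&\text{(I)}&\text{(II)}\\\hline
\emptyset&0&v_1,\ v_2&T&-T\\
\{1\}&1&v_0+v_1,\ v_2&T&-2T\\
\{2\}&2&v_0+v_1,\ v_1+v_2&T&-T\\
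\{1,2\}&3&v_1,\ v_0+v_1+v_2&T&T
\end{array}$$
Complementing the set of negative ranks replaces $(K,L)$ by $(6-K,-L)$.

Let $M\to\infty$. For each $k$, the two signs of $L$ are equally likely given $K=k$. Now fix the negative ranks, the case (I) or (II), and the uniform factors. As a function of $\log T$, the variable $\log|L|$ has derivative $1+o(1)$ and differs from $\log T$ by $O(1)$. Its law is therefore within $o(1)$ of uniform on $[M,2M]$ in total variation. So the seven conditional laws of the shape agree up to $o(1)$, and every invariant bet returns $1+o(1)$. The net is coherent.

\section{The main results}\label{sec:main}

The examples just given are the only ones.

\begin{thm}\label{thm:class}
The confidence net of $W$ is coherent if and only if $W$ has type $A_n$, $I_2(m)$, $B_3$ or $D_4$.
\end{thm}

Here $B_2$ and $G_2$ count as dihedral groups. In terms of $G(q)$, a net is coherent exactly when all its intervals, apart from a middle one, have the same coverage: the remaining types all have $n_0=1$, $n_3=2$ and $N>7$.

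\begin{thm}\label{thm:rate}
There are absolute constants $c_1,c_2>0$ such that, for $W$ of type $B_n$ or $D_n$,
$$c_1\sqrt n\le\rho(W)\le c_2\sqrt n\,(\log n)^{3/2}.$$
\end{thm}

A bet that wins for all invariant laws wins in particular for independent, identically distributed, symmetric errors. The upper bound uses only normal errors. Hence Theorem~\ref{thm:rate}, and the incoherence of $B_n$ for $n\ge4$ and of $D_n$ for $n\ge5$, also hold in the classical signed rank model.

\section{Cosets, gaps and balanced measures}\label{sec:cosets}

Let $\M=\{u\in W:u\alpha_i>0\text{ for }1\le i\le n-1\}$ be the set of minimal representatives of the cosets $uS_n$. For $x$ in the fundamental chamber write $x_i=\alpha_i\cdot x$, $0\le i\le n-1$.

The orbit of $Z$ meets the open chamber in one point $x$. The increasing rearrangement of $Z$ is $u^{-1}x$, where $u$ is uniform on $\M$ and independent of $x$. The index $K$ is the length $\ell(u)$. With $\gamma=\alpha_1+\dots+\alpha_{n-1}$, the shape $g^u=g^u(x)$ of $Z$ satisfies
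\begin{equation}\label{eq:shape}
g^u_i\,(u\gamma\cdot x)=u\alpha_i\cdot x .
\end{equation}

Type $B_3$ shows that degenerate orbits matter, so we compactify. Let $\Omega$ be the closure of
$$\Big\{\big(x,(g^u(x))_{u\in\M}\big): x_0,\dots,x_{n-1}>0,\ \textstyle\sum_i x_i=1\Big\}.$$
Equation~\eqref{eq:shape} holds on $\Omega$ by continuity. For a probability measure $\mu$ on $\Omega$, let $\nu_k$ be the average of the laws of $g^u$ over the $u\in\M$ of length $k$. Call $\mu$ \emph{balanced} if all the $\nu_k$ equal one measure $\nu$.

\begin{lem}\label{lem:bal}
If the net is coherent, there is a balanced $\mu$ for which $\nu$ is invariant under the reversal $g_i\leftrightarrow g_{n-i}$.
\end{lem}

\begin{proof}
As $\mu$ varies, the tuples $(\nu_k-\nu_0)_{k\ge1}$ form a convex, weak$^*$ compact set. Suppose it omits $0$. The Hahn--Banach theorem gives $\delta>0$ and $\phi_k\in C(\Sigma)$ with $\sum_{k\ge1}\int\phi_k\,d(\nu_k-\nu_0)\ge\delta$ for all $\mu$. Put $\phi_0=-\sum_{k\ge1}\phi_k$. For small $\epsilon$, $f_k=1/N+\epsilon\phi_k$ is a bet, and by~\eqref{eq:return} it always returns at least $1+\epsilon\delta$. So coherence gives a balanced measure.

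Let $w_0$ and $w_1$ be the longest elements of $W$ and $S_n$. Negating $Z$ replaces $(x,u)$ by $(-w_0x,w_0uw_1)$, reverses the shape, and replaces $K$ by $N-1-K$. This defines a continuous involution of $\Omega$ that preserves balance and reverses $\nu$. Average $\mu$ with its image.
\end{proof}

For the rest of this section $W$ has rank at least $3$ and is not of type $A_n$, and $\mu$ is as in Lemma~\ref{lem:bal}. For $t\le m\le n-1$ put
$$u_m=s_ms_{m-1}\cdots s_ts_0,\qquad\delta_m=\alpha_t+\dots+\alpha_m .$$
Direct calculation gives, whenever the indices lie between $1$ and $n-1$,
\begin{equation}\label{eq:um}
\begin{aligned}
u_m\alpha_{t-1}&=\alpha_{t-1}+\delta_m,&u_m\alpha_t&=c\alpha_0+(c^2-1)\delta_m,\\
u_m\alpha_l&=\alpha_{l-1}\quad(t<l\le m),\qquad&u_m\alpha_{m+1}&=\alpha_m+\alpha_{m+1}.
\end{aligned}
\end{equation}
The other $\alpha_l$ with $l\ge1$ are fixed. Thus $u_m\in\M$ and $\ell(u_m)=m-t+2$. Setting $u_{t-1}=s_0$ and $\delta_{t-1}=0$, and summing, we get
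\begin{equation}\label{eq:range}
u_m\gamma-\gamma=c\alpha_0+b\,\delta_m\qquad(t-1\le m\le n-2),
\end{equation}
where $b=c^2-1$ if $t=1$ and $b=c^2$ otherwise. Since type $A_n$ is excluded, $b>0$.

\begin{lem}\label{lem:key}
Let $t<i\le n-1$. Then, $\mu$-almost surely on $\{g^e_i>0\}$, we have $x_0=0$ and $x_l=0$ for $t\le l\le i-2$.
\end{lem}

\begin{proof}
Let $u\in\M$ have length $i-t$. Its only right descent is $s_0$, so the generators in a reduced word for $u$ form a connected subdiagram containing node $0$. This subdiagram has at most $i-t$ nodes, so it contains neither $i$ nor a neighbour of $i$. Hence $u\alpha_i=\alpha_i$.

We claim that the positive root $u\gamma$ involves every $\alpha_l$ with $l\ge1$. If it omits $\alpha_l$, then so do all the positive roots $u\alpha_1,\dots,u\alpha_{n-1}$. Then $u\j$ is a multiple of the fundamental weight dual to $\alpha_l$. The multiple is not positive, because the orbit of $\j$ meets the closed chamber only in $\j$. If it is negative, $u$ makes every live root negative, so $\ell(u)=N-1\ge\ell(u_{n-1})>i-t$. This proves the claim.

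The nonzero coefficients of a positive root are at least $1$. Indeed, they are integers in types $D$ and $E$, belong to $\{1,\sqrt2,2\}$ in type $B$, and are nonnegative integer combinations of $1$ and $\tau$ in type $H$. So $u\gamma\cdot x\ge\gamma\cdot x$, and therefore $g^u_i\le g^e_i$ on the open chamber and hence on $\Omega$.

The coordinate $g_i$ has the same mean under $\nu_{i-t}$ and $\nu_0$. It follows that $g^u_i=g^e_i$ almost surely for every such $u$. By~\eqref{eq:shape}, $g^e_i\,\big((u\gamma-\gamma)\cdot x\big)=0$. Take $u=u_{i-2}$ and apply~\eqref{eq:range}.
\end{proof}

Call $A\subset\{1,\dots,n-1\}$ \emph{visible} if $\nu(g_i>0\text{ for all }i\in A)>0$. Call $X\subset\{0,\dots,n-1\}$ \emph{charged} if $\mu(x_i>0\text{ for all }i\in X)>0$. Put $t'=\max(1,t-1)$.

\begin{lem}\label{lem:rules}\leavevmode
\begin{enumerate}
\item[(i)] Visibility is preserved by $i\mapsto n-i$, and some $\{i\}$ with $i\ge n/2$ is visible.
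\item[(ii)] Let $X$ be charged and $u\in\M$. If for each $i\in A$ the root $u\alpha_i$ involves some $\alpha_l$ with $l\in X$, then $A$ is visible.
\item[(iii)] If $A$ is visible, then $A$ or $\{0\}$ is charged. If also $\max A>t$, then $A$ is charged.
\item[(iv)] If $\{m\}$ is charged and $m\ge t$, then $\{t'\}$ is visible. If also $m\le n-2$, then $\{t',m+1\}$ is visible.
\item[(v)] If $t\le l\le i-2$, then $\{l,i\}$ is not visible.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) follows from reversal invariance and $\sum g_i=1$, and (ii) follows from~\eqref{eq:shape}. Since $\nu=\nu_0$ is the law of $g^e$, and $x_i=(1-x_0)g_i^e$, Lemma~\ref{lem:key} gives (iii) and (v). Part (iv) is (ii) applied to~\eqref{eq:um}.
\end{proof}

\section{Proof of Theorem~\ref{thm:class}}\label{sec:proof}

The listed types are coherent by Section~\ref{sec:shapes}. Suppose another type is coherent, and take $\mu$ from Lemma~\ref{lem:bal}. Roman numerals refer to Lemma~\ref{lem:rules}.

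\subsection{Types $B_n$ ($n\ge4$) and $H_4$}

The element $s_0s_1s_0$ acts by
\begin{equation}\label{eq:010}
\alpha_1\mapsto c(c^2-2)\alpha_0+(c^2-1)\alpha_1,\qquad\alpha_2\mapsto c\alpha_0+\alpha_1+\alpha_2,
\end{equation}
and fixes the later simple roots, so it lies in $\M$.

By (i), (iii) and (iv), $\{1\}$ is visible. So $\{1\}$ or $\{0\}$ is charged. In either case $\{2\}$ is visible, by (iv) or by~\eqref{eq:010} respectively. Then $\{2\}$ is charged by (iii), and $\{1,3\}$ is visible by (iv). This contradicts (v).

\subsection{Type $H_3$}

Again $\{1\}$ or $\{0\}$ is charged. Since $c^2>2$, in either case $\{1,2\}$ is visible, by (iv) or by~\eqref{eq:010}. So the restriction $\nu'$ to $(0,\infty)$ of the $\nu$-law of $g_2/g_1$ is not zero.

The only element of $\M$ of length $2$ is $u_1$. Where $g^e_1,g^e_2>0$, Lemma~\ref{lem:key} gives $x_0=0$, and then~\eqref{eq:um} shows that $g^{u_1}$ is proportional to $(\tau x_1,x_1+x_2)$. As $\nu_2=\nu_0$, the image of $\nu'$ under $r\mapsto(1+r)/\tau$ is at most $\nu'$. The two measures have the same mass, so they are equal. This map is a contraction, so $\nu'$ is concentrated at its fixed point $\tau$. By reversal, $\nu'$ is also concentrated at $1/\tau$, a contradiction.

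\subsection{Type $D_n$ ($n\ge5$)}

Here $\alpha_0=e_1+e_2$. Define $u,u'\in\M$ by sending $(e_1,\dots,e_n)$ to
$$(-e_3,-e_2,e_1,e_4,\dots,e_n)\quad\text{and}\quad(-e_n,-e_2,e_1,e_3,\dots,e_{n-1}),$$
respectively.

As before, $\{1\}$ or $\{0\}$ is charged. In the first case $\{3\}$ is visible, since $u\alpha_3=e_4-e_1$ involves $\alpha_1$. In the second, $s_0$ shows that $\{2\}$ is visible, and hence so is $\{n-2\}$. Thus some $\{i\}$ with $3\le i\le n-2$ is visible.

By (iii) and (iv), $\{1,i+1\}$ is visible and charged. Now $u'\alpha_1=e_n-e_2$ involves $\alpha_{i+1}$, and $u'\alpha_3=e_3-e_1$ involves $\alpha_1$. So $\{1,3\}$ is visible, and hence so is $\{n-3,n-1\}$. This contradicts (v).

\subsection{Types $E_6$, $E_7$ and $E_8$}

The nodes $0,\dots,4$ span a subsystem of type $D_5$. In suitable orthonormal coordinates,
$$(\alpha_0,\alpha_4,\alpha_3,\alpha_2,\alpha_1)=(\varepsilon_1+\varepsilon_2,\ \varepsilon_2-\varepsilon_1,\ \varepsilon_3-\varepsilon_2,\ \varepsilon_4-\varepsilon_3,\ \varepsilon_5-\varepsilon_4).$$
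Let $w$ be the element of its reflection group that sends $(\varepsilon_1,\dots,\varepsilon_5)$ to $(-\varepsilon_5,-\varepsilon_4,-\varepsilon_2,-\varepsilon_1,\varepsilon_3)$. Then
$$w\alpha_1=\alpha_0+\alpha_3,\quad w\alpha_2=\alpha_4,\quad w\alpha_3=\alpha_2+\alpha_3,\quad w\alpha_4=\alpha_1 .$$
For $l\ge5$ the coefficient of $\alpha_l$ in $w\alpha_l$ is $1$. Thus $w\in\M$.

By (i) and (iii), either some $\{i\}$ with $i\ge3$ is charged, or $\{0\}$ is. In the latter case $w$ shows that $\{1\}$ is visible, so $\{n-1\}$ is visible and charged. In both cases $\{2\}$ is visible by (iv). Hence $\{n-2\}$ is visible and charged, and then so is $\{2,n-1\}$, by (iv) and (iii). Applying $w$ shows that $\{3,n-1\}$ is visible. This contradicts (v) and completes the proof.\qed

\section{Asymptotics: proof of Theorem~\ref{thm:rate}}\label{sec:asym}

Let $W$ have type $B_n$ or $D_n$. We may assume that $n$ is large and, since all bets below are translation invariant, that $\theta=0$. Let $r_1<\dots<r_n$ be the absolute values of the coordinates of $Z$. Let $\xi_i=1$ if the coordinate of size $r_i$ is negative, and $\xi_i=0$ otherwise. Then $K=\sum a_i\xi_i$, where $a_i=i$ in type $B_n$ and $a_i=i-1$ in type $D_n$.

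For $\lambda\ge0$ let $P^\lambda$ have density proportional to $e^{-\lambda K}$ with respect to $P$. The orbit of $Z$ has the same law under $P^\lambda$ as under $P$. Given the orbit, $\xi_2,\dots,\xi_n$ are independent under $P^\lambda$, with means $\eta_i=1/(1+e^{\lambda a_i})$. Also
$$p_k^\lambda:=P^\lambda(K=k)=n_kq^k/G(q),\qquad q=e^{-\lambda}.$$
Staking the vector $p^\lambda$ whenever the data lie in a set $A$ has return
\begin{equation}\label{eq:tilt}
\E\,[\mathbf 1_A(Z)\,p_K^\lambda/p_K]=P^\lambda(A).
\end{equation}
The gambler's task is therefore to recognise $\lambda$ from the data without knowing $\theta$.

\subsection{Limit shapes}

For $\beta>0$ define a diffeomorphism $\psi=\psi_\beta:[-1,1]\to[0,1]$ and an involution $\sigma_\beta$ of $[0,1]$ by
\begin{equation}\label{eq:sigma}
\psi_\beta(v)=\int_{-1}^v\frac{ds}{1+e^{-\beta s}},\qquad e^{-\beta u}+e^{-\beta\sigma_\beta(u)}=1+e^{-\beta}.
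\end{equation}
Since $e^{-\beta\psi(v)}=(1+e^{-\beta})\psi'(-v)$, we have $\sigma_\beta(\psi(v))=\psi(-v)$.

Put $X_\beta=(\partial_\beta\sigma_\beta)\circ\sigma_\beta$. Differentiating the second equation of~\eqref{eq:sigma} in $\beta$ and setting $u=\psi(-v)$ gives
$$\beta\psi'(-v)X_\beta(\psi(v))=\psi'(-1)-\psi(-v)\psi'(v)-\psi(v)\psi'(-v).$$
Here $\psi(v)-\psi(-v)=v$ and $\psi''(v)=\beta\psi'(v)\psi'(-v)=\frac\beta4\sech^2(\beta v/2)$. The right side therefore has derivative $v\psi''(v)$, and it vanishes at $v=1$. Hence
\begin{equation}\label{eq:V}
X_\beta(\psi(v))=-\psi'(v)V_\beta(v),\qquad V_\beta(v)=\cosh^2\frac{\beta v}2\int_v^1s\,\sech^2\frac{\beta s}2\,ds .
\end{equation}
The function $V_\beta$ is even, and positive on $(-1,1)$.

Fix a compact set $J\subset(0,\infty)$, on which implied constants may depend. For $\beta\in J$ take $\lambda=\beta/n$, and call $Z$ \emph{$\beta$-typical} if $|\sum_{i=2}^l(\xi_i-\eta_i)|\le\sqrt n$ for all $l$. By Kolmogorov's inequality this has $P^{\beta/n}$-probability at least $3/4$, given the orbit.

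Let $F_y$ be the empirical distribution function of the coordinates of $y$, and let $S(x)=\operatorname{sgn}(x)\,\#\{i:r_i\le|x|\}/n$. Comparing sums with integrals, a $\beta$-typical $Z$ satisfies
\begin{equation}\label{eq:typ}
F_Z(x)=\psi_\beta(S(x))+O(n^{-1/2})\quad\text{uniformly in }x.
\end{equation}
Say that $\beta$ \emph{fits} $y$ if for some $h\in\R$
\begin{equation}\label{eq:fit}
\sup_x|F_y(h-x)-\sigma_\beta(F_y(x))|\le C_0n^{-1/2}.
\end{equation}
This is a Borel, translation invariant condition on $y$. As $S$ is odd, we can fix $C_0$ so that every $\beta\in J$ fits every $\beta$-typical $Z$, with $h=0$.

\subsection{The lower bound}

Define
$$I_\beta(v)=\int_0^v\frac{ds}{V_\beta(s)},\qquad\kappa(\beta)=\frac{I_\beta(1/2)}{I_\beta(1/4)},\qquad\hat\kappa=\frac{r_{\lceil n/2\rceil}}{r_{\lceil n/4\rceil}}.$$
The number $\hat\kappa$ depends only on the orbit. The next lemma shows that an orbit can make $\beta$ hard to recognise only if it is tuned to that value of $\beta$.

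\begin{lem}\label{lem:rigid}
There is $\epsilon>0$, depending only on $J$, with the following property. Let $\beta,\beta'\in J$ satisfy
\begin{equation}\label{eq:near}
\epsilon^{-1}n^{-1/2}\le|\beta'-\beta|\le\epsilon .
\end{equation}
If $Z$ is $\beta$-typical and $\beta'$ fits $Z$, then $|\hat\kappa-\kappa(\beta)|<1/4$.
\end{lem}

\begin{proof}
Put $\delta=|\beta'-\beta|$, so that $\delta^2+n^{-1/2}\le2\epsilon\delta$. By~\eqref{eq:typ}, \eqref{eq:fit} and~\eqref{eq:V}, there is $h$ such that, uniformly in $x$,
\begin{align*}
S(x+h)&=\psi_\beta^{-1}\sigma_{\beta'}\psi_\beta(-S(x))+O(n^{-1/2})\\
&=S(x)-(\beta'-\beta)V_\beta(S(x))+O(\epsilon\delta).
\end{align*}
If $\beta'>\beta$, substitute $x-h$ for $x$, use that $V_\beta$ is Lipschitz, and change the sign of $h$. In either case we obtain
$$S(x+h)=S(x)+\delta V_\beta(S(x))+O(\epsilon\delta).$$
For small $\epsilon$, taking $x=0$ shows that $h>0$. Since $V_\beta$ is bounded below on $[0,3/4]$,
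$$I_\beta\big(S((i+1)h)\big)-I_\beta\big(S(ih)\big)=\delta\,(1+O(\epsilon))$$
for all integers $i\ge0$ with $S(ih)\le1/2$. For $v\in\{1/4,1/2\}$, the first $i$ with $S(ih)\ge v$ is therefore $(I_\beta(v)+O(\epsilon))/\delta$. So $r_{\lceil vn\rceil}=(h/\delta)(I_\beta(v)+O(\epsilon))$, and $\hat\kappa=\kappa(\beta)+O(\epsilon)$.
\end{proof}

As $\beta\to0$ we have $V_\beta(v)\to(1-v^2)/2$, so $\kappa(\beta)\to\log3/\log(5/3)>2$. As $\beta\to\infty$ we have $V_\beta(v)\asymp(1+\beta v)/\beta^2$ on $[0,1/2]$. Then $I_\beta(1/4)\asymp\beta\log\beta$ and $I_\beta(1/2)-I_\beta(1/4)\asymp\beta$, so $\kappa(\beta)\to1$. Choose nondegenerate compact intervals $J_1,J_2$ with $\kappa>2$ on $J_1$ and $\kappa<3/2$ on $J_2$. Put $J=J_1\cup J_2$ and $\Gamma=J\cap n^{-1/2}\mathbb Z$.

Call $\beta\in\Gamma$ \emph{isolated} for $y$ if it fits $y$ and no $\beta'\in\Gamma$ satisfying~\eqref{eq:near} does. An interval of length $\epsilon$ contains at most $1+1/\epsilon$ isolated values. Their total number is thus at most a constant $L$, independent of $n$ and $y$. The bet is to stake $L^{-1}p^{\beta/n}$ for each isolated $\beta$, and to place any remainder on $U_0$.

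For every orbit, $|\hat\kappa-\kappa(\beta)|>1/4$ throughout $J_1$ or throughout $J_2$. By Lemma~\ref{lem:rigid}, each $\beta\in\Gamma$ in that interval is isolated whenever $Z$ is $\beta$-typical. The law of the orbit does not depend on the tilt, so~\eqref{eq:tilt} gives, for every $P$,
$$R\ge\frac1L\sum_{\beta\in\Gamma}P^{\beta/n}(\beta\text{ is isolated})\ge\frac3{4L}\min_{i=1,2}|\Gamma\cap J_i|\gtrsim\sqrt n .$$

\subsection{The upper bound}

Let $P$ be standard normal. Under $P^\lambda$ the $r_i$ are half-normal order statistics, independent of the independent bits $\xi_1,\dots,\xi_n$. Put $m=\min(n,1/\lambda)$. The $\eta_i$ are nonincreasing and lie in $[1/4,1/2]$ for $i\le m$. When $m\ge1$ their sum is $O(m)$.

\begin{lem}\label{lem:guess}
If $m\gtrsim n^{1/4}$, every invariant bet satisfies $\E^\lambda f_K(Z)\lesssim m^{-3/2}(\log n)^{3/2}$.
\end{lem}

\begin{proof}
The density of $P^\lambda$ is proportional to $\varphi(z)=\exp(-|z|^2/2-\lambda K(z))$. Given $Z$ modulo $\R\j$, the conditional probability of the index that actually occurs is
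$$\pi(Z)=\int_{U_K(Z)}\varphi(Z-s\j)\,ds\Big/\int_\R\varphi(Z-s\j)\,ds .$$
Conditioning on $Z$ modulo $\R\j$ gives $\E^\lambda f_K\le a+P^\lambda(\pi>a)$ for every $a>0$. Call an event \emph{likely} if it fails with probability $O(n^{-2})$. It suffices to show that $\pi\lesssim m^{-3/2}(\log n)^{3/2}$ is likely.

\emph{The numerator.} Consider the pairs of ranks $(2i-1,2i)$ with $2i\le m/2$. It is likely that $\gtrsim m$ of them have bits $(1,0)$ and $\gtrsim m$ have bits $(0,1)$. These give the endpoints $(r_{2i}-r_{2i-1})/2$ and $-(r_{2i}-r_{2i-1})/2$ respectively. Any $l$ prescribed spacings of $n$ uniform points all exceed $d$ with probability $(1-ld)_+^n\le e^{-nld}$. It is likely that $r_{\lfloor n/2\rfloor}\le1$, and the half-normal density is bounded below on $[0,1]$. So it is likely that $U_K$ has length $O(\log n/(nm))$. It is also likely that $\sum r_i\le n$, and then $\varphi(Z-s\j)\le2\varphi(Z)$ for $s\in U_K$. On these events the numerator is $O(\varphi(Z)\log n/(nm))$.

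\emph{The denominator.} Put $w=\sqrt{m/\log n}$ and
$$\Delta(s)=K(Z-s\j)+K(Z+s\j)-2K(Z).$$
By the inequality of arithmetic and geometric means, the denominator is at least
\begin{equation}\label{eq:den}
2\varphi(Z)\int_0^{w/n}\exp\big(-ns^2/2-\lambda\Delta(s)/2\big)\,ds .
\end{equation}
By Chernoff's bound it is likely that every interval of length $2w/n$ contains $O(w)$ of the $r_i$. Condition on such values of the $r_i$, and fix $s\le w/n$.

Almost surely $\Delta(s)$ is the number of endpoints in $(0,s)$ minus the number in $(-s,0)$. Single observations and pairs of equal sign contribute only if the sizes involved are below $2s$, so they contribute $O(w^2)$. Pairs of opposite sign contribute
$$\sum_{i<l,\ r_l-r_i<2s}(\xi_i-\xi_l).$$
This sum has mean $O(w^2)$, because on telescoping each decrement $\eta_i-\eta_{i+1}$ occurs $O(w^2)$ times. It is linear in the bits with coefficients $O(w)$, so its variance is $O(w^2m)$. By Bernstein's inequality it is likely that
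$$|\Delta(s)|\lesssim w^2+w\sqrt{m\log n}+w\log n\lesssim m .$$
The bounds are uniform in $s$. By Fubini's theorem and Markov's inequality, it is likely that this estimate holds on at least half of $[0,w/n]$. Since $\lambda m\le1$ and $w^2\le n$, \eqref{eq:den} is then $\gtrsim\varphi(Z)w/n$. Dividing gives $\pi\lesssim\log n/(mw)$, as required.
\end{proof}

We now bound~\eqref{eq:return} for an invariant bet. By the symmetry $Z\mapsto-Z$ it is enough to treat $k\le(N-1)/2$. The terms with $k\le\sqrt n$ contribute at most $\sqrt n+1$. Cover the others by $O(\sqrt n)$ blocks $|k-k_0|\le k_0^{3/4}$, with $\sqrt n\le k_0\le(N-1)/2$.

For each block choose $\lambda\ge0$ with $\E^\lambda K=k_0$. Then $m\asymp\sqrt{k_0}\ge n^{1/4}$, the variance of $K$ is $\asymp m^3$, and $\sum a_i^3\eta_i=O(m^4)$. On $[-\pi,\pi]$ the characteristic function of $K$ has modulus at most
$$\exp\Big(-c_3\sum_{i\le m}\sin^2(a_is/2)\Big)\le\exp\big(-c_4\min(m^3s^2,m)\big)$$
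for absolute $c_3,c_4>0$. Lyapunov's theorem and Fourier inversion therefore give the local central limit theorem, uniformly over the blocks. In particular $p_k^\lambda\gtrsim m^{-3/2}$ on the block. Tilting does not change the law of $Z$ given $K$, so by Lemma~\ref{lem:guess}
$$\sum_{k\text{ in the block}}\E\,[f_k\mid K=k]\lesssim m^{3/2}\,\E^\lambda f_K\lesssim(\log n)^{3/2}.$$
Summing over the blocks and applying Lemma~\ref{lem:inv} completes the proof.\qed

\section{Equiprobable cones without invariance}\label{sec:weak}

The coverage formula of~\cite{FSW} needs only that the cones of $W$ be equiprobable. The signs may then depend on the orbit, so the proof of the lower bound above does not apply. A different bet still succeeds.

\begin{prop}
In types $B_n$ and $D_n$ there is a bet whose return is $\gtrsim n^{1/6}$ for every $\theta$ and every density that gives all the cones equal probability.
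\end{prop}

\begin{proof}
The bits $\xi_2,\dots,\xi_n$ and the index are determined by the cone. So~\eqref{eq:tilt} still holds, and $\beta$ still fits the data with $P^{\beta/n}$-probability at least $3/4$.

Any three point reflections $x\mapsto h_i-x$ have the same composite when their order is reversed. Suppose $\beta_1,\beta_2,\beta_3\in J$ all fit a vector with distinct coordinates. Its empirical distribution function takes every value $i/n$, so~\eqref{eq:fit} gives
\begin{equation}\label{eq:three}
\sigma_{\beta_1}\sigma_{\beta_2}\sigma_{\beta_3}(u)-\sigma_{\beta_3}\sigma_{\beta_2}\sigma_{\beta_1}(u)=O(n^{-1/2}),\qquad0\le u\le1.
\end{equation}
The left side is analytic and vanishes when two of the $\beta_i$ agree. It therefore equals
$$(\beta_1-\beta_2)(\beta_3-\beta_2)(\beta_3-\beta_1)\,Q(\beta_1,\beta_2,\beta_3;u)$$
with $Q$ analytic.

We claim that $Q(\beta,\beta,\beta;u)$ is not identically zero. Put $T_a=\sigma_{\beta+a}\sigma_\beta$, so that $\partial_aT_a=X_{\beta+a}\circ T_a$. With a dot for $\partial_\beta$ and a prime for $\partial_u$,
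$$T_a(u)=u+aX+\tfrac12a^2(\dot X+XX')+O(a^3).$$
The coefficient of $ab^2$ in $T_aT_b-T_bT_a$ gives
$$Q(\beta,\beta,\beta;\sigma_\beta(u))=\tfrac12(X'\dot X-X\dot X').$$
Suppose this vanishes identically. As $X_\beta<0$ on $(0,1)$, all the functions $X_\beta$ are then proportional. By~\eqref{eq:V}, $X_\beta'(1)=1$, so they are all equal. But~\eqref{eq:V} also gives $|X_\beta|\le4/\beta$ for every $\beta$, a contradiction.

Choose $u$ and a nondegenerate compact interval $J$ with $Q\ne0$ on $J^3\times\{u\}$. Let $\Gamma$ be a grid in $J$ with spacing $Mn^{-1/6}$. If the constant $M$ is large, \eqref{eq:three} shows that at most two members of $\Gamma$ fit the data. Stake $\frac12p^{\beta/n}$ for each of them, and place any remainder on $U_0$. By~\eqref{eq:tilt} the return is at least $\frac38|\Gamma|$.
\end{proof}

\section{Conclusions and open questions}

The reflection nets share one coverage formula, but only types $A_n$, $I_2(m)$, $B_3$ and $D_4$ can be read as coherent beliefs. Several questions remain.

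The logarithmic gap in Theorem~\ref{thm:rate} is open, as is the correct exponent in Section~\ref{sec:weak}. The bets behind Theorem~\ref{thm:class} come from a separation argument, and we have not computed $\rho(B_4)$ or $\rho(E_8)$. The large returns of Section~\ref{sec:asym} are earned at long odds, far in the tails, so they say little about an interval at a conventional level. We do not know whether payoffs bounded by $1$ can earn a profit bounded away from zero as $n\to\infty$. Finally, balanced measures make sense for any maximal parabolic subgroup in place of $S_n$. This suggests a classification that would include $F_4$ and the Mann--Whitney intervals.

\end{document}
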